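# Optimal Batch Decompositions for Private Training on Shared Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much correlated Gaussian noise is needed for user-level private training when examples are shared between users. Training has $T$ steps, each user owns at most $k$ examples, and each example has at most $r$ owners. For a fixed decomposition into equal batches, we find the optimal variance up to a constant factor for every $r$. Sharing costs only a constant factor when $r$ is polynomial in $T$, although the usual minimum separation condition may then be impossible to satisfy. For a random decomposition hidden from the learner, we show that the optimal variance under $(\varepsilon,\delta)$-privacy is of order $(k^2/\varepsilon^2+\log\log T)\log(1/\delta)+\log T$, whatever the value of $r$. No example is discarded. The lower bounds hold for every noise covariance and every rule for forming batches of equal expected size.

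**Key words:** Differential privacy; Multi-attribution; Correlated noise; Batch decompositions; Privacy amplification.

**AMS Subject Classification:** 68P27, 68Q32, 60C05.

## 1 Introduction

A private training algorithm splits its data into $T$ batches and adds noise to the running sums of the gradients. Correlating the noise across steps greatly reduces the error in these sums [10, 16]. Write $L=\lceil\log_2T\rceil$ and $\Lambda=\ln(1/\delta)$. If each user owns one example and the batches are fixed, the tree mechanism [3, 12] achieves $(\varepsilon,\delta)$-privacy with variance of order $L^2\Lambda/\varepsilon^2$, and the factor $L^2$ is necessary [14]. If each user owns $k$ examples, the standard practice is to keep them a minimum number of steps apart [4]. For separation $T/k$, Kalinin et al. [18] showed that the optimal variance is of order $(k^2+kL^2)\Lambda/\varepsilon^2$.

Many examples, such as messages and group photographs, belong to several users at once. Ganesh et al. [13] introduced private training in this *multi-attribution* setting and identified two obstacles to correlated noise. First, minimum separation has to hold for all owners simultaneously, which is a graph colouring problem. Second, the usual way of amplifying privacy by sampling splits the users into groups and discards every example whose owners lie in different groups. Dong and Ganesh [11] later gave a sampling scheme that enforces separation and extends to shared examples. Privacy accounting for correlated noise with random batches is developed in [5, 19, 22]. The closest asymptotic bound that we know is that of Choquette-Choo et al. [6]. For $k=r=1$, $\delta\le1/T$ and non-adaptive gradients, their analysis of the shuffled tree mechanism gives variance $O(L\Lambda\ln\Lambda/\varepsilon^2)$. These works leave open how shared examples should be assigned to batches, and how much noise sharing actually requires.

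We answer both questions up to constant factors, for Gaussian noise with an arbitrary covariance. For fixed batches, the cost of sharing is an additive term in the variance, whereas calibrating to minimum separation multiplies the term $k^2$ by $\ln^2r$. For hidden batches, the dependence on $r$ disappears, and the terms involving $T$ are multiplied by neither $k$ nor $1/\varepsilon$. This improves the known bounds even for $k=r=1$: when $\delta\le 1/T$, the optimal variance is of order $\Lambda(\varepsilon^{-2}+\ln L)$, with adaptive gradients.

Section 2 defines the model and treats fixed decompositions. Section 3 treats hidden decompositions. In both sections the upper bound uses a tree whose noise varies with the level, and the lower bound tests the noise with truncated Hilbert transforms.

## 2 Fixed Batch Decompositions

Let $W=(W_1,\dots,W_n)$ be a dataset, where $n$ is a multiple of $T$. A *$(k,r)$-system* is a family of sets $S_u\subseteq[n]$, one for each user $u$, such that $|S_u|\le k$ and each index lies in at most $r$ of the sets. As in [13], the system is public, and two datasets are *neighbours* if they agree outside some $S_u$.

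A *batch decomposition* is a map $\theta:[n]\to[T]$. At step $t$, a learner uses the outputs $Y_1,\dots,Y_{t-1}$ to choose a function $g_t$ from examples to the unit ball of $\mathbb R^d$, such as a clipped gradient. It then receives
$$Y_t=\sum_{s\le t}\ \sum_{i:\theta(i)=s}g_s(W_i)+N_t .\tag{2.1}$$
The $d$ coordinates of $(N_1,\dots,N_T)$ are independent centred Gaussian vectors with a common $T\times T$ covariance matrix $\Sigma$, independent of everything else. Every matrix factorization mechanism for running sums has this form. We measure the noise by its average variance $V(\Sigma)=\operatorname{tr}(\Sigma)/T$.

**Definition 1.** The pair $(\theta,\Sigma)$ is *private* if for every $d$, every learner, all neighbours $W,W'$ and every event $B$,
$$\mathbb P_W(Y\in B)\le e^{\varepsilon}\,\mathbb P_{W'}(Y\in B)+\delta.\tag{2.2}$$
For a given system, take the infimum of $V(\Sigma)$ over private pairs in which each batch has exactly $n/T$ examples. Let $V_{\rm fix}(T,k,r)$ be the supremum of this infimum over all $n$ and all $(k,r)$-systems.

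Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. We assume that
$$1\le k\le T/2,\qquad 0<\varepsilon\le1,\qquad 0<\delta\le c_0\varepsilon^2/k,$$
where $c_0$ is a sufficiently small absolute constant. For $x\ge0$ put
$$\Psi(x)=x^2\ln\Big(1+\frac{kL}{k+x}\Big).$$

**Theorem 1.** *Let $r\ge1$ and $\lambda=\min(\ln r,\,kL)$. Then*
$$c\,\frac{\Lambda}{\varepsilon^2}\big(k^2+kL^2+\Psi(\lambda)\big)\le V_{\rm fix}(T,k,r)\le C\,\frac{\Lambda}{\varepsilon^2}\big(k^2+kL^2+\Psi(\lambda)\big).\tag{2.3}$$
*The upper bound holds for the variance at every step, and the decomposition can be found in expected polynomial time.*

Since $\Psi(\lambda)\le\min(\lambda kL,\ \lambda^2\ln(1+L))$, sharing changes only the constant when $\ln r=O\big(L+k/\sqrt{\ln(1+L)}\big)$. At the other extreme, when $\ln r\ge kL$, the group privacy bound $k^2L^2\Lambda/\varepsilon^2$ is optimal.

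The upper bound uses two known results. The first is the local lemma [1, Corollary 5.1.2] in its algorithmic form [20].

**Lemma 1.** *Consider finitely many events, each determined by some of a finite family of independent random variables. Suppose that each event has probability at most $p$ and shares variables with at most $D$ events, itself included. If $epD\le1$, then some outcome avoids all the events. Such an outcome is found by repeatedly resampling the variables of an event that occurs, with an expected number of resamplings at most linear in the number of events.*

Random assignment combined with the local lemma is used to limit repetitions within a neighbourhood in frugal colouring [15], and for batches of similar data points in [9]. We need such a limit at all time scales together.

The second result is adaptive composition for Gaussian noise [2]. Suppose that vectors are released in sequence, the $j$th with independent noise $\mathcal N(0,\sigma_j^2I_d)$. Suppose also that, given the earlier releases, its means under $W$ and $W'$ are within distance $\Delta_j$. With $\rho=\sum_j\Delta_j^2/(2\sigma_j^2)$, inequality (2.2) then holds with $\rho+2\sqrt{\rho\Lambda}$ in place of $\varepsilon$. In particular, (2.2) holds if
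$$\sum_j\frac{\Delta_j^2}{2\sigma_j^2}\le\frac{\varepsilon^2}{9\Lambda}.\tag{2.4}$$

The lower bounds in both sections rest on the next two lemmas.

**Lemma 2.** *Let $s\ge0$ and $a>0$. Let $Z$ be standard normal and let $\xi$ be independent of $Z$. Suppose that $\mathbb P(sZ+\xi\in B)\le e^\varepsilon\mathbb P(sZ\in B)+\delta$ for all Borel sets $B$.*

*(i) If $\xi\ge0$ and $\mathbb P(\xi\ge a)\ge1/4$, then $s\ge ca\sqrt\Lambda/\varepsilon$.*

*(ii) If $\mathbb P(\xi\ge a)\ge p\ge\sqrt\delta$, then $s\ge ca\sqrt\Lambda/\ln(2e/p)$.*

*Proof.* Taking $B=[a,\infty)$ shows that $s>0$ in both cases. Write $G(z)=\mathbb P(Z\ge z)$. Comparing densities gives $G(z+x)\le e^{-zx}G(z)$ for $z,x\ge0$. Since $c_0$ is small, $G(z)\le2\sqrt\delta$ implies $z\ge\max(7,c\sqrt\Lambda)$.

For (i), choose $z$ with $G(z)=\delta/\varepsilon\le\sqrt\delta$ and put $x=\min(a/s,z/2)$. With $B=[sz,\infty)$ we obtain
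$$\Big(1+\frac{zx}8\Big)G(z)\le\frac34G(z)+\frac14G(z-x)\le(e^\varepsilon+\varepsilon)G(z)\le(1+3\varepsilon)G(z).$$
Thus $zx\le24\varepsilon$. As $z^2/2>24$, we must have $x=a/s$, and (i) follows.

For (ii), choose $z$ with $G(z)=2\delta/p$ and take $B=[sz+a,\infty)$. Then
$$2\delta=pG(z)\le e\,G(z+a/s)+\delta\le(2e\delta/p)\,e^{-za/s}+\delta .$$
Hence $za/s\le\ln(2e/p)$. ∎

Let $\mathcal T$ be the set of integers in $(T/4,3T/4]$. For $t\in\mathcal T$, integers $0\le a<b\le T/4$ and $y\in\mathbb R^T$, define
$$H_{a,b,t}(y)=\sum_{a<j\le b}\frac{y_{t+j}-y_{t-j}}{j}.$$
Let $\chi_s\in\mathbb R^T$ be the step vector whose $t$th entry is $1$ for $t\ge s$ and $0$ otherwise. Then $H_{a,b,t}(\chi_s)\ge0$ for all $s$, and
$$H_{a,b,t}(\chi_s)=\sum_{a<j\le b}\frac1j\ge\ln\frac{b+1}{a+1}\qquad\text{if }|s-t|\le a.\tag{2.5}$$

**Lemma 3.** *Let $N\sim\mathcal N(0,\Sigma)$, and let $(a_i,b_i]$ be disjoint ranges as above with $b_i\ge2a_i$. Then*
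$$\sum_i\sum_{t\in\mathcal T}\operatorname{Var}H_{a_i,b_i,t}(N)\le440\,T\,V(\Sigma).$$

*Proof.* Extend $N$ by zero to $\mathbb Z$. The $i$th transform is a convolution whose Fourier multiplier has modulus $2|F_i(\omega)|$, where $F_i(\omega)=\sum_{a_i<j\le b_i}\sin(j\omega)/j$.

Fix $0<\omega\le\pi$. The terms with $j\le1/\omega$ have total absolute value at most $1$. By summation by parts, a sum of consecutive terms starting at $j_0$ has absolute value at most $1/(j_0\sin(\omega/2))\le\pi/(j_0\omega)$. Consider, in increasing order, the ranges that contain an index above $1/\omega$. These indices contribute at most $\pi$ in the first range. The later ranges have $a_i>1/\omega$, and $a_i$ at least doubles each time, so together they contribute at most $2\pi$.

Therefore $\sum_i4F_i(\omega)^2\le4(1+3\pi)^2\le440$. Parseval's identity and $\mathbb E\|N\|^2=TV(\Sigma)$ give the result. ∎

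*Proof of Theorem 1.* We first construct the decomposition and the noise, and then prove the lower bound term by term.

**The tree.** For $0\le\ell\le L$, the *intervals of level $\ell$* are the nonempty sets $(j2^{L-\ell},(j+1)2^{L-\ell}]\cap[T]$ with $j$ an integer. Each has at most $2^{1-\ell}T$ elements. Intervals of different levels are regarded as distinct. At the last step of an interval $I$ of level $\ell$, release
$$y_I=\sum_{s\in I}\ \sum_{i:\theta(i)=s}g_s(W_i)+\sigma_\ell Z_I,\tag{2.6}$$
where the $Z_I$ are independent standard Gaussian vectors. The set $[t]$ is a disjoint union of intervals, at most one from each level. Let $Y_t$ be the sum of the corresponding $y_I$. This is a mechanism of the form (2.1), and its variance at each step is at most $\sum_\ell\sigma_\ell^2$. It suffices to prove privacy for the full list $(y_I)$.

**The decomposition.** Put $\nu=\lambda+L$. Split the examples into groups of size $T$, and map each group to $[T]$ by an independent uniform bijection. Every batch then has exactly $n/T$ examples.

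Fix a user and reveal the batches of that user's examples one at a time. Given the earlier values, the next one is uniform on at least $T/2$ steps. It therefore lies in a given interval of level $\ell$ with probability at most $4\cdot2^{-\ell}$.

Call an interval of level $\ell$ *crowded* if it already contains at least $k2^{-\ell/2}$ of the user's examples. At any time, level $\ell$ has at most $2^{\ell/2}$ crowded intervals. Let $d_i$ be the largest $\ell\ge1$ for which example $i$ falls into a crowded interval of level $\ell$, with $d_i=0$ if there is none. For $\ell\ge1$,
$$\mathbb P(d_i=\ell\mid\text{earlier values})\le4\cdot2^{-\ell/2}.$$
Consequently, for each integer $h\ge0$,
$$\mathbb E\big[2^{(d_i-h)_+/4}\mid\text{earlier values}\big]\le1+4\cdot2^{-h/2}\sum_{j\ge1}2^{-j/4}\le\exp(22\cdot2^{-h/2}).$$

For $1\le\ell\le L$, let $D_\ell$ be the number of the user's examples with $d_i\ge\ell$. Then $\sum_{\ell>h}D_\ell=\sum_i(d_i-h)_+$. Multiplying the conditional estimates, applying Markov's inequality and taking a union bound over $h$, we find that
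$$\sum_{\ell>h}D_\ell\le130\,(k2^{-h/2}+\nu)\qquad\text{for all }0\le h<L\tag{2.7}$$
fails with probability at most $Le^{-22\nu}$.

If $\ln r>kL$, then (2.7) always holds, since its left side is at most $kL\le\nu$. Otherwise $\nu=\ln r+L$. The failure event for one user depends on at most $k$ groups, and each group meets at most $Tr$ users. Since $kT\le4^L$, we have $eLe^{-22\nu}\cdot kTr\le1$. Lemma 1 now gives, in expected polynomial time, a decomposition satisfying (2.7) for every user. We fix it.

**The noise.** Fix a user and let $x(I)$ be the number of that user's examples with batch in $I$. Let $E_\ell$ be the sum of $x(I)^2$ over the intervals of level $\ell$. For $\ell\ge1$, all but the first $\lceil k2^{-\ell/2}\rceil$ examples in such an interval have $d_i\ge\ell$. Splitting $x(I)$ accordingly gives
$$E_\ell\le2k(k2^{-\ell/2}+1)+2D_\ell^2 .\tag{2.8}$$
This also holds for $\ell=0$ if we put $D_0=0$.

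Let $h$ be the least nonnegative integer with $k2^{-h/2}\le\nu$. For a level $1\le\ell\le h$, applying (2.7) at $\ell-1$ gives $D_\ell\le260k2^{-(\ell-1)/2}$. Since $D_\ell\le k$, it follows that $D_\ell^2\le Ck^22^{-\ell/2}$.

For the remaining levels, (2.7) gives $\sum_{\ell>h}D_\ell\le260\nu$. The sequence $(D_\ell)_{\ell\ge1}$ is nonincreasing and bounded by $k$, so $(\ell-h+\nu/k)D_\ell\le261\nu$ for $\ell>h$. Hence
$$\sum_{\ell>h}(\ell-h+\nu/k)\,D_\ell^2\le C\nu^2.\tag{2.9}$$

Define $w_\ell=kL+k^22^{-\ell/4}$ for $\ell\le h$, and
$$w_\ell=kL+k^22^{-\ell/4}+\frac{\nu^2}{\ell-h+\nu/k}\qquad\text{for }\ell>h.$$
These weights do not depend on the user. Combining (2.8), the estimate for $\ell\le h$ and (2.9) gives $\sum_\ell E_\ell/w_\ell\le C$.

Changing the user's examples moves the conditional mean of $y_I$ by at most $2x(I)$. Thus (2.4) holds with $\sigma_\ell^2=C\Lambda w_\ell/\varepsilon^2$ for a large enough $C$. Moreover,
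$$\sum_{j=1}^L\frac{\nu^2}{j+\nu/k}\le2\nu^2\ln\Big(1+\frac L{1+\nu/k}\Big)=2\Psi(\nu),$$
so $\sum_\ell w_\ell\le C(k^2+kL^2+\Psi(\nu))$. If $\lambda\ge L$, then $\Psi(\nu)\le4\Psi(\lambda)$. If $\lambda<L$, then $\Psi(\nu)\le\nu kL\le2kL^2$. This proves the upper bound in (2.3).

**The lower bound: the term $k^2$.** Take $d=1$, examples in $[-1,1]$ and $g_t(w)=w$. The output is then $N+\sum_iW_i\chi_{\theta(i)}$. We always compare with the zero dataset. Let $n$ be a multiple of $kT$, and let the system contain $n/k$ disjoint users of size $k$, called the *basic* users. Consider any private pair with equal batches, and write $V=V(\Sigma)$.

Choose a basic user uniformly and set that user's examples to $1$. Inequality (2.2) is preserved by averaging over this choice. The statistic $T^{-1}\sum_tY_t$ is shifted by
$$\xi=\sum_{i\in S_u}\frac{T-\theta(i)+1}T .$$
We have $0\le\xi\le k$ and $\mathbb E\xi\ge k/2$, so $\mathbb P(\xi\ge k/4)\ge1/3$. By the Cauchy–Schwarz inequality, the noise in this statistic has variance at most $V$. Lemma 2(i) gives
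$$V\ge ck^2\Lambda/\varepsilon^2.\tag{2.10}$$
For bounded $T$ this is the whole lower bound, so we now assume that $T\ge2^{12}$.

**The term $kL^2$.** Write $H_t=H_{0,\lfloor T/4\rfloor,t}$. Since $|\mathcal T|\ge T/3$, Lemma 3 and (2.5) give a set $\mathcal T'\subseteq\mathcal T$ such that
$$|\mathcal T'|\ge T/6,\qquad\operatorname{Var}H_t(N)\le CV,\qquad H_t(\chi_t)\ge L/2\qquad(t\in\mathcal T').\tag{2.11}$$

Put $\mu=C\varepsilon/\sqrt\Lambda$. If $y$ is the shift produced by a neighbour of the zero dataset, Lemma 2(i) gives
$$\phi(y)^2\le\mu^2\operatorname{Var}\phi(N)\quad\text{for every linear functional }\phi.\tag{2.12}$$
Equivalently, $y$ lies in the range of $\Sigma$ and $\|y\|_*^2:=y^{\top}\Sigma^+y\le\mu^2$, where $\Sigma^+$ is the pseudoinverse. In particular, every $\chi_t$ lies in this range. By (2.11), $\|\chi_t\|_*^2\ge cL^2/V$ for $t\in\mathcal T'$.

Some basic user has at least $k/6$ examples with batches in $\mathcal T'$. Give these examples independent random signs. Since $\|\cdot\|_*$ is a Euclidean norm, the expected value of $\|y\|_*^2$ is at least $ckL^2/V$. Therefore
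$$V\ge ckL^2\Lambda/\varepsilon^2.\tag{2.13}$$

**The term $\Psi(\lambda)$.** If $\lambda<2L$, then $\Psi(\lambda)\le2kL^2$ and (2.13) suffices. Assume that $\lambda\ge2L$.

Call $m$ a *scale* if it is a power of two with $2\le m\le L/3$. Put $a_m=\lfloor T4^{-m}\rfloor\ge1$ and $b_m=\lfloor T2^{-m}\rfloor$. The ranges $(a_m,b_m]$ satisfy the conditions of Lemma 3. For $t\in\mathcal T$, let $J_{m,t}=\{s:|s-t|\le a_m\}$. By (2.5),
$$|J_{m,t}|\ge T4^{-m},\qquad H_{a_m,b_m,t}(\chi_s)\ge(m-1)\ln2\ge m/3\quad(s\in J_{m,t}).\tag{2.14}$$

For each scale $m$, let $j_m=\min(k,\lfloor\lambda/(4m)\rfloor)\ge1$. Partition the examples into blocks of size $j_m4^m$, taking $n$ divisible by all these sizes. Add one user for every $j_m$-subset of every block. At this scale, each example acquires at most
$$\binom{j_m4^m}{j_m}\le(e4^m)^{j_m}\le e^{2mj_m}\le e^{\lambda/2}$$
owners. In total it has at most $1+Le^{\lambda/2}\le e^\lambda\le r$ owners, so we have a $(k,r)$-system.

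Fix $m$ and $t$. At least $n4^{-m}$ examples have their batch in $J_{m,t}$. Some block contains $j_m$ of them, and these form a user. Setting that user's examples to $1$ and applying (2.12) and (2.14) gives
$$\operatorname{Var}H_{a_m,b_m,t}(N)\ge\frac{(mj_m)^2}{9\mu^2}\ge c\,\frac{\Lambda}{\varepsilon^2}\min(km,\lambda)^2 .$$
Summing over $m$ and $t$ and applying Lemma 3, we obtain
$$V\ge c\,\frac\Lambda{\varepsilon^2}\sum_m\min(km,\lambda)^2.$$

Let $x=kL/(k+\lambda)$. The largest scale exceeds $L/6$, so it contributes at least $\lambda^2/36$ to the sum. There are at least $\log_2(x/12)$ scales between $2(1+\lambda/k)$ and $L/3$, and each contributes $\lambda^2$. The sum is therefore at least
$$\lambda^2\max\big(1/36,\ \log_2(x/12)\big)\ge c\lambda^2\ln(1+x)=c\Psi(\lambda).$$
Together with (2.10) and (2.13), this proves the lower bound in (2.3). ∎

*Remark (the cost of minimum separation).* Let $k\ge2$ and $r\ge100$. Take $r+1$ blocks of $\lfloor k/2\rfloor$ examples, with one user for each pair of blocks. Any two of these examples share an owner. A separation of $\beta\ge1$ steps therefore requires $\beta\le3T/(rk)$, which is impossible if $rk>3T$.

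When separation is possible, noise calibrated to all $\beta$-separated patterns of $k$ examples must hide $k$ examples within distance $3T/r$ of any $t\in\mathcal T$. Apply (2.5), (2.12) and Lemma 3 with $a=\lfloor3T/r\rfloor$ and $b=\lfloor T/4\rfloor$. This gives $V\ge ck^2(\ln r)^2\Lambda/\varepsilon^2$. For $k$ and $r$ of order $T^{1/3}$, this exceeds the optimum (2.3) by a factor of order $L^2$.

## 3 Hidden Batch Decompositions

We now draw $\theta$ at random and do not reveal it to the learner. Its distribution may depend on the system, but $\theta$ is independent of the data, the noise and the learner's randomness. The probabilities in (2.2) include the draw of $\theta$.

**Definition 2.** A random decomposition is *balanced* if every batch has expected size $n/T$. Define $V_{\rm hid}(T,k,r)$ as in Definition 1, with the infimum taken over private pairs consisting of a balanced random decomposition and a covariance matrix.

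Shuffling, random cyclic shifts and fixed equal batches are all balanced. So is *independent allocation*, in which the values $\theta(i)$ are independent and uniform on $[T]$. This rule is also called balls-and-bins sampling [5, 7, 8].

**Theorem 2.** *For every $r\ge1$,*
$$c\Big(\frac{k^2\Lambda}{\varepsilon^2}+\Lambda\ln L+L\Big)\le V_{\rm hid}(T,k,r)\le C\Big(\frac{k^2\Lambda}{\varepsilon^2}+\Lambda\ln L+L\Big).\tag{3.1}$$
*The upper bound holds for the variance at every step. It is attained by independent allocation, with a covariance that depends only on $T,k,\varepsilon$ and $\delta$.*

The first term is the Gaussian variance needed to release a single sum over the whole dataset. Thus, if $\delta\le1/T$ and $k/\varepsilon\ge\sqrt{\ln L}$, all $T$ adaptive running sums can be released with the same order of variance as one sum. The mechanism does not need to know who owns which example.

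We use two standard Gaussian inequalities. The first is Kahane's convexity inequality [17].

**Lemma 4.** *Let $(X_t)$ and $(X_t')$ be centred Gaussian vectors with $\mathbb EX_sX_t\le\mathbb EX_s'X_t'$ for all $s,t$. Let $w_t\ge0$, and let $f$ be continuous and convex on $[0,\infty)$ with at most polynomial growth. Then*
$$\mathbb Ef\Big(\sum_tw_te^{X_t-\mathbb EX_t^2/2}\Big)\le\mathbb Ef\Big(\sum_tw_te^{X'_t-\mathbb E(X_t')^2/2}\Big).$$

The second is Nelson's hypercontractive inequality [21]. For a standard Gaussian vector $Z'$, let $U_\rho F(z)=\mathbb EF(\rho z+\sqrt{1-\rho^2}\,Z')$. Then $\|U_\rho F\|_q\le\|F\|_2$ under the standard Gaussian measure, for $q\ge2$ and $\rho=(q-1)^{-1/2}$. The operator $U_\rho$ maps $e^{az_j-a^2/2}$ to $e^{\rho az_j-\rho^2a^2/2}$. Taking $a=\sqrt{q-1}/\sigma$, we get for independent standard normals $z_j$ and real numbers $c_j$ that
$$\Big\|\sum_jc_j\big(e^{z_j/\sigma-1/(2\sigma^2)}-1\big)\Big\|_q^2\le\big(e^{(q-1)/\sigma^2}-1\big)\sum_jc_j^2 .\tag{3.2}$$

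*Proof of Theorem 2.* For the upper bound, we protect a single example and then pass to users. The likelihood ratio is analysed one level of the tree at a time, with a moment whose order decreases with the level.

Put $\varepsilon_0=\varepsilon/(2k)$, $\delta_0=\delta/(6k)$ and $\Lambda_0=\ln(1/\delta_0)\le2\Lambda$. Use independent allocation and the tree (2.6) with
$$q_\ell=10\Big(1+\frac{\Lambda_0}{\ell+1}\Big),\qquad\sigma_\ell^2=1600\,q_\ell\Big(1+\frac{e^{-(\ell+1)/10}}{\varepsilon_0^2}\Big).\tag{3.3}$$
Then $\sum_{\ell=0}^L\sigma_\ell^2\le C\big(\Lambda_0/\varepsilon_0^2+\Lambda_0\ln(L+2)+L\big)$, which is bounded by the right side of (3.1).

Introduce a *blank* example, on which every $g_t$ vanishes. We show that replacing one example by a blank satisfies (2.2) in both directions with parameters $(\varepsilon_0,\delta_0)$. Any two neighbours are joined by at most $2k$ such replacements or their reverses. Iterating (2.2) then gives the parameters $2k\varepsilon_0=\varepsilon$ and $2ke^\varepsilon\delta_0\le\delta$, as required.

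**Removing adaptivity.** This step is a form of the dominating pair reduction in [5, 6]. We include a proof for the tree.

Fix an example $i$, and condition on the learner's randomness and on the batches of all other examples. Let $Q$ be the law of $(y_I)$ when example $i$ is blank, and let $P$ be the law when it is present. Write $\sigma_I$ for the noise scale at the level of $I$, and put $v_t=g_t(W_i)$. Since $\theta(i)$ is still uniform,
$$\frac{dP}{dQ}=\frac1T\sum_{t=1}^T\ \prod_{I\ni t}\exp\Big(\frac{\langle v_t,Z_I\rangle}{\sigma_I}-\frac{\|v_t\|^2}{2\sigma_I^2}\Big),\tag{3.4}$$
where the $Z_I$ are the independent noise vectors under $Q$. For $t\in I$, the vector $v_t$ is determined by the releases preceding $y_I$.

Take further independent standard normals $z_I$, and define
$$\zeta_I=e^{z_I/\sigma_I-1/(2\sigma_I^2)},\qquad M=\frac1T\sum_{t=1}^T\prod_{I\ni t}\zeta_I .$$
Go through the intervals in reverse order of release, replacing the factors in (3.4) that belong to $I$ by $\zeta_I$. When treating $I$, condition on the earlier vectors $Z_J$ and the later scalars $z_J$. All other factors are then fixed, as are the vectors $v_t$ with $t\in I$. Since $\langle v_s,v_t\rangle\le1$, Lemma 4 applies with $X_t=\langle v_t,Z_I\rangle/\sigma_I$ and $X_t'=z_I/\sigma_I$ for $t\in I$, and $X_t=X_t'=0$ otherwise. After all the replacements, we have
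$$\mathbb E_Qf(dP/dQ)\le\mathbb Ef(M),\qquad\text{where }f(x)=(|x-1|-\varepsilon_0/2)_+ .\tag{3.5}$$

**Concentration of $M$.** Define $M_\ell$ like $M$, but using only the intervals of level at most $\ell$. Thus $M_{-1}=1$ and $M_L=M$. For an interval $I$, let $p_I=|I|/T$, and let $R_I$ be the product of $\zeta_J$ over the intervals $J\supseteq I$ of smaller level. Then
$$A_\ell:=M_\ell-M_{\ell-1}=\sum_{I\text{ of level }\ell}p_IR_I(\zeta_I-1).$$

Fix $\ell$, and write $q=q_\ell$ and $m=\ell+1$. Apply (3.2) conditionally on the smaller levels, and then use the triangle inequality in $L^{q/2}$. Since $\|R_I\|_q^2=\exp\big((q-1)\sum_{j<\ell}\sigma_j^{-2}\big)$ and $e^x-1\le xe^x$, we get
$$\|A_\ell\|_q^2\le\big(e^{(q-1)/\sigma_\ell^2}-1\big)\sum_Ip_I^2\|R_I\|_q^2\le\frac q{\sigma_\ell^2}\cdot\exp\Big(\sum_{j\le\ell}\frac q{\sigma_j^2}\Big)\cdot\sum_Ip_I^2 .$$

We bound the three factors on the right. By (3.3), the first is at most $\varepsilon_0^2e^{m/10}/1600$. Since $q_j\ge q$ for $j\le\ell$, the second is at most $e^{m/1600}$. The third is at most $\max_Ip_I\le4\cdot2^{-m}$. It follows that
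$$\|A_\ell\|_q\le\frac{\varepsilon_0}{20}\,e^{-m/5}.$$

Put $\tau_\ell=(\varepsilon_0/20)e^{-m/10}$, so that $\sum_\ell\tau_\ell\le\varepsilon_0/2$. Since $mq/10=m+\Lambda_0$,
$$\mathbb E(|A_\ell|-\tau_\ell)_+\le\tau_\ell\Big(\frac{\|A_\ell\|_q}{\tau_\ell}\Big)^q\le\tau_\ell\,e^{-mq/10}=\tau_\ell\,e^{-m}\delta_0 .$$
Now $f(M)\le\sum_\ell(|A_\ell|-\tau_\ell)_+$, and therefore
$$\mathbb Ef(M)\le\delta_0/20.\tag{3.6}$$

For $x\ge0$ we have $(x-e^{\varepsilon_0})_+\le f(x)$. We also have $(1-e^{\varepsilon_0}x)_+\le ef(x)$, because $1-e^{-\varepsilon_0}\ge\varepsilon_0/2$. By (3.5) and (3.6), both $P(B)-e^{\varepsilon_0}Q(B)$ and $Q(B)-e^{\varepsilon_0}P(B)$ are at most $\delta_0$ for every event $B$. Averaging over the conditioning completes the proof of the upper bound.

**The lower bound.** Use the system consisting only of the basic users, with $d=1$ and $g_t(w)=w$ as before. This is a $(k,r)$-system for every $r\ge1$. Consider any private pair with a balanced random decomposition, and write $V=V(\Sigma)$.

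The proof of (2.10) uses only the expected batch sizes, so $V\ge ck^2\Lambda/\varepsilon^2$. We may therefore again assume that $T\ge2^{12}$.

Choose one example uniformly, set it to $1$, and set all others to $0$. By balance, its batch $S$ is uniform on $[T]$, and $S$ is independent of $N$. Averaging (2.2) over the chosen example gives
$$\mathbb P(N+\chi_S\in B)\le e^\varepsilon\,\mathbb P(N\in B)+\delta\qquad\text{for all }B.\tag{3.7}$$

Let $m$ be a scale, as defined before (2.14), with $m\le\Lambda/3$. Let $t\in\mathcal T$. By (2.14), $H_{a_m,b_m,t}(\chi_S)\ge m/3$ with probability at least $4^{-m}\ge\sqrt\delta$. Lemma 2(ii) and (3.7) give
$$\operatorname{Var}H_{a_m,b_m,t}(N)\ge\frac{cm^2\Lambda}{\ln^2(2e4^m)}\ge c\Lambda .$$
There are at least $c\ln\min(L,\Lambda)$ such scales. Summing over them and over $t$, Lemma 3 yields
$$V\ge c\Lambda\ln\min(L,\Lambda).\tag{3.8}$$

Finally, take $\mathcal T'$ as in (2.11), whose construction depends only on $\Sigma$. Let $B$ be the set of vectors $y$ such that $H_t(y)\ge L/2$ for some $t\in\mathcal T'$. We have $N+\chi_S\in B$ whenever $S\in\mathcal T'$ and $H_S(N)\ge0$, and this has probability at least $1/12$. On the other hand, a union bound gives $\mathbb P(N\in B)\le T\exp(-cL^2/V)$. Since $\delta\le1/24$, inequality (3.7) forces $eT\exp(-cL^2/V)\ge1/24$. Hence
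$$V\ge cL.\tag{3.9}$$

Since $\Lambda\ln L\le\Lambda\ln\min(L,\Lambda)+L$, the estimates (2.10), (3.8) and (3.9) give the lower bound in (3.1). ∎

*Future Work.* The constants above have not been optimized, and practical use of the noise profile (3.3) would call for numerical calibration. Our lower bounds concern Gaussian noise that is independent of the data and of the draw of the batches. We do not know whether the term $\Lambda\ln L$ is necessary for arbitrary private mechanisms.
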